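\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BALL}{\mathtt{BALL}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\title{Linear Contextual Bandits with Pretrained Imputation:\\
A Corrected Regret Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

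\begin{document}
\maketitle

\begin{abstract}
The \texttt{PULSE-UCB} algorithm of Yan, Zhang and Guo runs an optimistic linear
bandit on features imputed by a pretrained model. Their main theorem bounds its
regret, against an oracle that sees the full context, by a bandit term plus an
imputation term. That statement is false as printed: it omits the value of the
information that only the oracle has. We prove the theorem with this unavoidable
term restored. In every dimension $d\ge2$, the algorithm, confidence radius,
failure probability and constants are unchanged. For $d=1$ we show that the
radius must also be enlarged. The proof takes about a page and uses no
self-normalized or maximal inequality and no separate bound on the bias of the
ridge estimator. One scalar inequality, integrated over the parameter, controls
reward noise, hidden context, imputation error and regularization together. With
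a smaller radius, the same proof improves the imputation term by a factor of
order $\sqrt d$.
\end{abstract}

\section{INTRODUCTION}

A contextual bandit learner often sees only part of the context that determines
its reward. If complete contexts were recorded earlier, it can train a model on
those records and predict the missing part. \citet{yan} combine such predictions
with the OFUL rule of \citet{abbasi}, and call the result \texttt{PULSE-UCB}.
Their Theorem~4.1, which we call the \emph{original theorem}, asserts that with
high probability
\begin{equation}\label{eq:orig}
  \cR_T\le \cR_T^{(\mathtt{lin})}+\cR_T^{(\mathtt{imp})}.
\end{equation}
Here $\cR_T$ is the regret against an oracle that sees the full context,
$\cR_T^{(\mathtt{lin})}=\tilde O(d\sqrt T)$, and $\cR_T^{(\mathtt{imp})}$
vanishes when the pretrained model equals the true conditional law.

Inequality~\eqref{eq:orig} is false in this generality, so we cannot prove it as
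printed. If a hidden fair coin decides which of two actions is better, then
knowing the law of the coin is of no use, and every learner has linear regret.
What can be proved is
\begin{equation}\label{eq:new}
  G_T\le\cR_T\le G_T+\cR_T^{(\mathtt{lin})}+\cR_T^{(\mathtt{imp})},
\end{equation}
where $G_T$ is the oracle's advantage over the best policy that knows the model
but sees only the partial contexts. The left inequality holds for every learner,
so the added term is a cost that none can avoid.

\medskip\noindent\textbf{Our contributions.}
We give a short, self-contained proof of~\eqref{eq:new}
(Theorem~\ref{thm:main}). For $d\ge2$ it covers the original radius and gives the
original constants, so it yields~\eqref{eq:orig} itself whenever $G_T=0$. The
proof is Appendices~\ref{app:lemmas} and~\ref{app:main}. Beyond elementary
probability and linear algebra, it uses only Pinsker's inequality and Hoeffding's
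lemma. The rest of the paper is not needed for that proof. It shows that each of
our three departures from the printed statement is forced: the term $G_T$, a
larger radius for $d=1$, and reading the informal exogeneity assumption of
\citet{yan} as conditional independence.

\subsection{Related works}

\textbf{Bandits with partially observed contexts.}
\citet{kk} run UCB on expected features when the law of the hidden context is
known. They compete with the action of highest conditional mean reward, and they
show with a Bernoulli example that regret against the full-context oracle can be
linear. Our benchmark is theirs, and Proposition~\ref{prop:gap} is their example
adapted to the present model.

\medskip\noindent\textbf{Misspecified linear bandits.}
An imperfect imputer adds a predictable bias to the reward. UCB with a radius
enlarged for such a bias is analyzed by \citet{lsw} and \citet{zanette}. The
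standard argument, which \citet{yan} also follow, splits the ridge error into
regularization, noise and bias vectors. It bounds the noise vector by the
self-normalized inequality of \citet{abbasi}, bounds the bias vector by a matrix
inequality, and recombines the pieces. The shortest route we can assemble from
earlier work combines the reduction of \citet{kk}, the confidence set of
\citet{kkmm} applied to unbiased rewards, and the projection bound of
\citet{zanette}. Our proof needs only the Gaussian integral from the second of
these. It has no splitting of the noise or the estimator, no projection bound,
and no use of Ville's inequality.

\medskip\noindent\textbf{Connections to broader areas.}
Integrating exponential supermartingales is the method of mixtures
\citep{robbins}. For well-specified models, \citet{russo} exponentiate the excess
squared loss, and \citet{flynn} and \citet{kkmm} integrate it against a Gaussian.
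We use that integral with a smaller weight on the loss, which leaves a negative
square to absorb the bias. Tempering a likelihood is a familiar device
\citep{zhang}, as is absorbing misspecification into an excess squared loss
\citep{foster}. \citet{abeles} allow a shift in the conditional mean within a
related loss-based construction. The simplification here comes from combining
these ideas in one step. The optimism and determinant argument that follows it is
the usual one \citep{dani,abbasi}, and we include it in full.

\paragraph{Notation}
We write $S_{1:t}=(S_1,\dots,S_t)$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. The
vectors $e_i$ form the standard basis of $\R^d$. Logarithms are natural, and
$\tilde O$ hides logarithmic factors.

\section{PROBLEM SETUP}

We condition on the auxiliary data, so the pretrained model is fixed. Each round
$t=1,\dots,T$ has two stages.
\begin{itemize}
\item[(a)] \textbf{Context generation.} A full context $Y_t$ is drawn, and the
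learner is shown a part $S_t$ of it. Contexts may be dependent and nonstationary.
\item[(b)] \textbf{Action and reward.} Using its observations and an independent
random seed $U$, the learner picks $A_t\in\mathcal A$. It receives
$R_t=R(t,A_t)$, where $R(t,a)=\ip{\ts}{\Phi(Y_t,a)}+\eta_t$, the map $\Phi$ is
known, and $\ts\in\R^d$ is not.
\end{itemize}
Let $\cG_{t-1}=\sigma(S_{1:t},Y_{1:t-1},\eta_{1:t-1},U)$, so that $A_{1:t}$ and
$R_{1:t-1}$ are $\cG_{t-1}$-measurable. As usual, maxima over $\mathcal A$ have
measurable maximizers, and statements about conditional expectations are
understood to hold for all actions simultaneously.

\begin{assumption}\label{as:bd}
$\|\ts\|_2\le1$, $\|\Phi(y,a)\|_\infty\le1$, $\|\Phi(y,a)\|_2\le B$ and
$R(t,a)\in[-1,1]$ for all $y,a,t$.
\end{assumption}

\begin{assumption}\label{as:mean}
$\EE[\eta_t\mid\cG_{t-1},Y_t]=0$ and
$\EE[\Phi(Y_t,a)\mid\cG_{t-1}]=\EE[\Phi(Y_t,a)\mid S_{1:t}]$ for all $a,t$.
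\end{assumption}

\begin{assumption}\label{as:exo}
For each $t$, $S_{t+1}$ and $A_{1:t}$ are conditionally independent given
$S_{1:t}$.
\end{assumption}

The first two assumptions are those of \citet{yan}, without their sub-Gaussian
condition on $\eta_t$, which we do not need. The third formalizes their verbal
requirement that contexts be exogenous. It holds for i.i.d.\ contexts. It also
holds when $Y_t=F_t(S_{1:t},\xi_t)$ and the noise sequences $\xi,\eta$ are jointly
independent of the process $S$. Propositions~\ref{prop:noexo} and~\ref{prop:exo}
describe what happens without it.

The regret in the original theorem is
\[
  \cR_T=\sum_{t=1}^T\EE[R(t,A_t^\star)-R(t,A_t)\mid S_{1:t}],
  \qquad A_t^\star\in\arg\max_a\ip{\ts}{\Phi(Y_t,a)}.
\]
Put $\mu_t(a)=\EE[\ip{\ts}{\Phi(Y_t,a)}\mid S_{1:t}]$. By
Assumption~\ref{as:mean}, $\mu_t(a)=\EE[R(t,a)\mid\cG_{t-1}]$. Hence
\begin{equation}\label{eq:mean}
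  \EE[R_t\mid\cG_{t-1}]=\mu_t(A_t),\qquad |\mu_t(a)|\le\min\{1,B\}.
\end{equation}
Define the \emph{learning regret} $r_t$ and the \emph{information gap} $G_T$ by
\[
  r_t=\max_a\mu_t(a)-\mu_t(A_t),\qquad
  G_T=\sum_{t=1}^T\Big(\EE\big[\max_a\ip{\ts}{\Phi(Y_t,a)}\bigm|S_{1:t}\big]
      -\max_a\mu_t(a)\Big).
\]
Both are nonnegative, and $G_T$ does not depend on the learner. Adding and
subtracting $\max_a\mu_t(a)$ shows that every learner satisfies
\begin{equation}\label{eq:split}
  \cR_T=G_T+\sum_{t=1}^T\EE[r_t\mid S_{1:t}].
\end{equation}

\section{THE PULSE-UCB ALGORITHM}

Let $P_t$ be the true law of $Y_t$ given $S_{1:t}$, and let $\hat P_t$ be the law
predicted from $S_{1:t}$ by the pretrained model. The imputed features are
$\hat\phi_{t,a}=\int\Phi(y,a)\,\hat P_t(dy)$. Write $x_t=\hat\phi_{t,A_t}$. For a
given $\lambda>0$, the algorithm maintains
\[
  \Sigma_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad
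  \hat\theta_t=\Sigma_t^{-1}\sum_{s\le t}R_sx_s,\qquad
  \BALL_t=\{\theta:\|\theta-\hat\theta_t\|_{\Sigma_t}^2\le\gamma_t\},
\]
and plays, with any rule for breaking ties,
\[
  A_t\in\arg\max_a\max_{\theta\in\BALL_{t-1}}\ip{\theta}{\hat\phi_{t,a}}.
\]
To specify the radius, set
\[
  D_t=\tfrac12\KL(P_t\|\hat P_t),\qquad \Delta_t=\sum_{s\le t}D_s,\qquad
  \Lambda_t=d\log\Big(1+\frac{tB^2}{d\lambda}\Big).
\]
Each $D_t$ is a function of $S_{1:t}$, and must be finite for the algorithm to be
defined. For $\delta\in(0,1)$, $\sigma_\eta\ge0$ and $c\ge0$, take
\begin{equation}\label{eq:radius}
  \gamma_t=\gamma_t^{(0)}+c\Delta_t,\qquad
  \gamma_t^{(0)}=3\lambda+6(\sigma_\eta+2)^2
     \Big(\log\frac{4t^2}{\delta}+\Lambda_t\Big).
\end{equation}
The original radius is the case $c=3d^2$, with $\sigma_\eta$ the sub-Gaussian
parameter of the noise.\footnote{The original statement prints
$\sum_{\tau\le t}D_t$; its proof uses $\sum_{\tau\le t}D_\tau$. The formula does
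not define $\gamma_0$, so we allow any first action.}

\section{REGRET ANALYSIS}

Section~\ref{sec:imp} bounds the effect of imputation on a mean reward.
Section~\ref{sec:gen} gives the exponential inequality and the regret bound, and
Section~\ref{sec:appl} lists some consequences.

\subsection{Characterizing imputation error}\label{sec:imp}

Only the error in the scalar reward matters. Let
\[
  M=\sup_{y,a}|\ip{\ts}{\Phi(y,a)}|\le\min\{B,\sqrt d\}.
\]

\begin{lemma}\label{lem:imp}
For all $t$ and $a$, we have
$|\mu_t(a)-\ip{\ts}{\hat\phi_{t,a}}|\le2M\sqrt{D_t}$.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. The factor $2$ is missing from
Lemma~4.1 of \citet{yan}, and this is what makes the case $d=1$ exceptional.

\subsection{Regret under general context distributions}\label{sec:gen}

The next lemma is the only concentration result in the proof.

\begin{lemma}\label{lem:exp}
Under Assumptions~\ref{as:bd} and~\ref{as:mean}, for any learner and any $t$,
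\[
  \EE\exp\Big(\tfrac16\|\hat\theta_t-\ts\|_{\Sigma_t}^2-M^2\Delta_t\Big)
  \le\exp\Big(\frac\lambda6+\frac{\Lambda_t}2\Big).
\]
\end{lemma}

To see the idea, suppose that the prediction of a fixed $\theta$ exceeds that of
$\ts$ by $v$, and that the reward has bias $b$. Multiply the advantage of $\theta$
over $\ts$ in squared loss by a weight $\kappa$. Its log-moment generating
function is then at most $2\kappa bv-\kappa(1-2\kappa)v^2$. At the likelihood
weight $\kappa=1/2$ this equals $bv$, which is unbounded in $\theta$. At
$\kappa=1/6$ it is at most $b^2/4$ for every $\theta$, so we can integrate over
$\theta$ as if there were no bias. Appendix~\ref{app:lemmas} gives the full
computation.

Our main result follows. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:bd}--\ref{as:exo} hold, and run \texttt{PULSE-UCB} with
the radius~\eqref{eq:radius} for some $c\ge6M^2$. With probability at least
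$1-\delta$,
\[
  G_T\le\cR_T\le G_T+\cB_T,\qquad\text{where}\quad
  \cB_T=\sqrt{8\gamma_T^{(0)}T\Lambda_T}+\sqrt{32c\Delta_TT\Lambda_T}.
\]
For $d\ge2$ the original choice $c=3d^2\ge6d$ is admissible. The two terms of
$\cB_T$ are then exactly
\[
  \cR_T^{(\mathtt{lin})}
   =2\sqrt{2\gamma_T^{(0)}dT\log\Big(1+\frac{TB^2}{d\lambda}\Big)},\qquad
  \cR_T^{(\mathtt{imp})}
   =4\sqrt{6d^3\Delta_TT\log\Big(1+\frac{TB^2}{d\lambda}\Big)}.
\]
For $d=1$ one may take $c=6$.
\end{theorem}

\subsection{Applications of Theorem~\ref{thm:main}}\label{sec:appl}

\paragraph{The original inequality}
Take $d\ge2$ and $c=3d^2$. By~\eqref{eq:split}, $\cR_T-G_T$ is the regret against
the actions $\arg\max_a\mu_t(a)$, so the original bound holds against that
benchmark. It holds against the full-context oracle whenever an optimal action is
determined by $S_{1:t}$, since then $G_T=0$. One such case is
$\Phi(Y_t,a)=\Phi_1(S_t,a)+\Phi_2(Y_t)$.

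\paragraph{A smaller radius}
The choice $c=6\min\{B^2,d\}$ is always admissible. It gives an imputation term of
order $\tilde O(\min\{B,\sqrt d\}\sqrt{dT\Delta_T})$, in place of
$\tilde O(d^{3/2}\sqrt{T\Delta_T})$. This agrees with the known rates for
misspecified linear bandits \citep{lsw,zanette}.

\paragraph{Dropping exogeneity}
Assumption~\ref{as:exo} enters one line of the proof, and only because the terms
of $\cR_T$ are conditioned on different $\sigma$-algebras. Without it we have the
following, proved in Appendix~\ref{app:noexo}.

\begin{proposition}\label{prop:noexo}
Under Assumptions~\ref{as:bd} and~\ref{as:mean} alone, with $c\ge6M^2$, we have
$\EE\cR_T\le\EE[G_T+\cB_T]$. Moreover, each of the following holds with
probability at least $1-\delta$:
\[
  \sum_{t=1}^Tr_t\le\cB_T,\qquad\qquad
  \cR_T\le G_T+\sqrt{2\log(4/\delta)}\;\cB_T.
\]
\end{proposition}

\section{LOWER BOUNDS}\label{sec:lower}

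We now show that the printed statement needs each of our changes. The
constructions are in Appendix~\ref{app:lower}. The first concerns the information
gap.

\begin{proposition}\label{prop:gap}
For every $d$ there is an instance satisfying
Assumptions~\ref{as:bd}--\ref{as:exo}, with $B=1$ and $\Delta_T=0$, on which every
learner has $\cR_T=T$. For fixed $d,\lambda,\delta$, the right side
of~\eqref{eq:orig} is $O(\sqrt T\log T)$.
\end{proposition}

The original proof bounds $\EE[\Phi(Y_t,a)\mid S_{1:t}]-\hat\phi_{t,a}$ for each
fixed $a$, and then uses this bound at $a=A_t^\star$. That step fails because
$A_t^\star$ depends on $Y_t$.

The other two obstructions occur even when $G_T=0$. One is the radius in dimension
one.

\begin{proposition}\label{prop:one}
Let $d=\lambda=1$ and $c=3$, and fix $\delta$. For arbitrarily large $T$ there are
instances satisfying Assumptions~\ref{as:bd}--\ref{as:exo}, with $G_T=0$, on which
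\texttt{PULSE-UCB} has $\cR_T=(1-o(1))T$ while $\cB_T=o(T)$.
\end{proposition}

Finally, one might read exogeneity as saying only that actions have no causal
effect on contexts. This is too weak to give Theorem~\ref{thm:main} with no extra
factor.

\begin{proposition}\label{prop:exo}
Let $d=2$. For arbitrarily large $T$ there are parameters $\lambda,\delta$, a
history-dependent rule for breaking ties, and an instance satisfying
Assumptions~\ref{as:bd} and~\ref{as:mean}, with the following properties. The
contexts are generated without reference to the actions, $G_T=\Delta_T=0$, and
$\cB_T=o(T)$, but \texttt{PULSE-UCB} has $\PP(\cR_T\ge T/60)\ge2\delta$.
\end{proposition}

\medskip\noindent\textbf{Discussion and future directions.}
Regret against the full-context oracle has three sources: learning $\ts$, error in
the pretrained model, and the information gap. More auxiliary data can reduce the
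second but not the third, so full-context bounds deduced from the original theorem
also need the term $G_T$. Like the original algorithm, the one analyzed here uses
$\Delta_t$ in its radius. It would be useful to have an equally short analysis of
a method that does not need to know the imputation error.

\appendix

\section{Proof of Lemmas~\ref{lem:imp} and~\ref{lem:exp}}\label{app:lemmas}

We use two textbook facts. Pinsker's inequality \citep[Lemma~2.5]{tsybakov} states
that $\TV(P,Q):=\sup_E|P(E)-Q(E)|\le\sqrt{\KL(P\|Q)/2}$. Hoeffding's lemma
\citep{hoeffding} states that if $z$ takes values in an interval of length $2$,
then $\log\EE e^{uz}\le u\,\EE z+u^2/2$ for all $u\in\R$.

\begin{proof}[Proof of Lemma~\ref{lem:imp}]
The two numbers are the integrals, under $P_t$ and $\hat P_t$, of one function
with values in $[-M,M]$. So they differ by at most
$2M\TV(P_t,\hat P_t)\le2M\sqrt{D_t}$.
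\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
For $\theta\in\R^d$, let
\[
  L_t(\theta)=\lambda\|\theta\|_2^2+\sum_{s\le t}(R_s-\ip{\theta}{x_s})^2,
  \qquad
  Z_t(\theta)=\exp\Big(\frac{L_t(\ts)-L_t(\theta)}6-M^2\Delta_t\Big).
\]
Round $t$ adds $2zv-v^2$ to $L_t(\ts)-L_t(\theta)$, where $z=R_t-\ip{\ts}{x_t}$
and $v=\ip{\theta-\ts}{x_t}$. Given $\cG_{t-1}$, the numbers $v$ and $D_t$ are
fixed, and $z$ lies in an interval of length $2$. Its conditional mean $b$
satisfies $b^2\le4M^2D_t$, by~\eqref{eq:mean} and Lemma~\ref{lem:imp}. Hoeffding's
lemma with $u=v/3$ gives
\[
  \log\EE\big[e^{(2zv-v^2)/6}\bigm|\cG_{t-1}\big]
  \le\frac{bv}3+\frac{v^2}{18}-\frac{v^2}6
  =\frac{b^2}4-\Big(\frac v3-\frac b2\Big)^2\le M^2D_t.
\]
Hence $\EE Z_t(\theta)\le\EE Z_{t-1}(\theta)\le\dots\le Z_0(\theta)
\le e^{\lambda(1-\|\theta\|_2^2)/6}$.

Integrate this inequality over $\theta\in\R^d$, using Tonelli's theorem. Since
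$L_t(\theta)=L_t(\hat\theta_t)+\|\theta-\hat\theta_t\|_{\Sigma_t}^2$, both sides
are Gaussian integrals, and we obtain
\[
  \EE\bigg[\exp\Big(\tfrac16\|\ts-\hat\theta_t\|_{\Sigma_t}^2-M^2\Delta_t\Big)
  \frac{(6\pi)^{d/2}}{\sqrt{\det\Sigma_t}}\bigg]
  \le e^{\lambda/6}\,\frac{(6\pi)^{d/2}}{\lambda^{d/2}}.
\]
The lemma follows, because $\|x_s\|_2\le B$ and the AM--GM inequality give
\begin{equation}\label{eq:det}
  \log\det(\Sigma_t/\lambda)
  \le d\log\frac{\operatorname{tr}\Sigma_t}{d\lambda}\le\Lambda_t.
\end{equation}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We bound the regret of one round, sum over rounds, and then compare constants. A
bar denotes conditioning on the observed contexts:
$\bar X_t=\EE[X_t\mid S_{1:t}]$. By~\eqref{eq:split}, it suffices to show that
$\sum_t\bar r_t\le\cB_T$ with probability at least $1-\delta$.

\paragraph{One round.}
Let $f_1=1$, and let $f_t=\mathbf 1\{\ts\notin\BALL_{t-1}\}$ for $t\ge2$. Since
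$c\ge6M^2$, Lemma~\ref{lem:exp} and Markov's inequality give
\begin{equation}\label{eq:fail}
  \EE f_{t+1}\le e^{\lambda/6+\Lambda_t/2-\gamma_t^{(0)}/6}
  \le\Big(\frac{\delta}{4t^2}\Big)^4,
  \qquad\text{so}\qquad \sum_{t\ge2}\EE f_t\le\frac\delta8.
\end{equation}
Put $w_t=\|x_t\|_{\Sigma_{t-1}^{-1}}^2$ and $\ell_t=\log(1+w_t)$. Since
$\det\Sigma_t=(1+w_t)\det\Sigma_{t-1}$, inequality~\eqref{eq:det} gives
$\sum_{t\le T}\ell_t\le\Lambda_T$.

If $f_t=0$, the choice of $A_t$ and the Cauchy--Schwarz inequality yield
\[
  \max_a\ip{\ts}{\hat\phi_{t,a}}-\ip{\ts}{x_t}
  \le\max_{\theta\in\BALL_{t-1}}\ip{\theta-\ts}{x_t}
  \le2\sqrt{\gamma_{t-1}w_t}.
\]
Lemma~\ref{lem:imp} then gives $r_t\le2\sqrt{\gamma_tw_t}+4M\sqrt{D_t}$. As
$r_t\le2$ and $\gamma_t\ge1$, we may replace $w_t$ here by $\min\{1,w_t\}$, which
is at most $\frac32\ell_t$. So in every round, whatever the value of $f_t$,
\begin{equation}\label{eq:round}
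  r_t\le\sqrt{6\gamma_t\ell_t}+4M\sqrt{D_t}+2f_t.
\end{equation}

\paragraph{Summation.}
Condition~\eqref{eq:round} on $S_{1:t}$, which fixes $\gamma_t$ and $D_t$. By the
Jensen and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:sum}
  \sum_t\bar r_t\le\Big(6\gamma_TT\sum_t\bar\ell_t\Big)^{1/2}
  +4M\sqrt{T\Delta_T}+2\sum_t\bar f_t.
\end{equation}
The variable $\ell_t$ is a function of $(S_{1:t},A_{1:t})$. Applying
Assumption~\ref{as:exo} at times $t,\dots,T-1$ therefore gives
$\bar\ell_t=\EE[\ell_t\mid S_{1:T}]$, and so $\sum_t\bar\ell_t\le\Lambda_T$.
By~\eqref{eq:fail} and Markov's inequality, $\sum_{t\ge2}\bar f_t\le1/4$ with
probability at least $1-\delta/2$. On that event $\sum_t\bar f_t\le\sqrt T$, and
\begin{equation}\label{eq:final}
  \sum_t\bar r_t\le\sqrt{6\gamma_T^{(0)}T\Lambda_T}+\sqrt{6c\Delta_TT\Lambda_T}
  +4M\sqrt{T\Delta_T}+2\sqrt T.
\end{equation}

\paragraph{Constants.}
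If $TB^2\le d\lambda$, then $\Lambda_T\ge TB^2/(2\lambda)$. With
$\gamma_T^{(0)}\ge3\lambda$ this gives $\cB_T\ge2BT$, and the claim follows from
$r_t\le2B$. Otherwise $\Lambda_T\ge\log2>2/3$ and $\gamma_T^{(0)}\ge24\log8>48$,
so
\[
  2\le(\sqrt8-\sqrt6)\sqrt{\gamma_T^{(0)}\Lambda_T},\qquad
  4M\le2\sqrt{c\Lambda_T}.
\]
Since $\sqrt6+2\le\sqrt{32}$, the right side of~\eqref{eq:final} is at most
$\cB_T$. \qed

\section{Proof of Proposition~\ref{prop:noexo}}\label{app:noexo}

As above, we may suppose $TB^2>d\lambda$. Summing~\eqref{eq:round} directly
gives~\eqref{eq:sum} without bars, and $\sum_t\ell_t\le\Lambda_T$ holds surely.
By~\eqref{eq:fail}, $\sum_tf_t$ is at most $\sqrt T$ both in expectation and with
probability at least $1-\delta$. The comparison of constants now proves the first
two claims.

For the third, we use a classical argument for increasing processes
\citep[see][]{garsia}. Let $V_t=\sum_{s\le t}\bar\ell_s$, a bounded function of
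$S_{1:t}$, and let $u=1/(2\Lambda_T)$. By convexity and the tower property,
\[
  \EE e^{uV_T}-1\le u\sum_t\EE\big[\bar\ell_te^{uV_t}\big]
  =u\sum_t\EE\big[\ell_te^{uV_t}\big]\le\tfrac12\EE e^{uV_T}.
\]
Thus $\EE e^{uV_T}\le2$, and $V_T\le2\Lambda_T\log(4/\delta)$ with probability at
least $1-\delta/2$. Using this in~\eqref{eq:sum} multiplies the right side
of~\eqref{eq:final} by at most $\sqrt{2\log(4/\delta)}$. The two exceptional
events have total probability at most $\delta$. \qed

\section{Proof of Results in Section~\ref{sec:lower}}\label{app:lower}

In all three constructions $Y_t=(S_t,W_t)$, $\eta_t=0$, $\sigma_\eta=0$ and $B=1$.
The map $\Phi$ is zero wherever it is not specified.

\subsection{Proof of Proposition~\ref{prop:gap}}

Let $S_t$ be constant and let the $W_t$ be independent uniform signs. Take
$\mathcal A=\{\pm1\}$, $\Phi(Y_t,a)=aW_te_1$, $\ts=e_1$ and $\hat P_t=P_t$. The
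assumptions hold and $D_t=0$. The oracle plays $W_t$ and earns $1$. Any learner's
action is independent of $W_t$, so its mean reward is $0$. Hence $\cR_T=T$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

Let $\ts=1$, $\mathcal A=\{0,1\}$, $T=n^2$ and $S_t=\mathbf 1\{t>n\}$. For
$t\le n$, both actions have feature $W_t$, where the $W_t$ are independent signs
with $\PP(W_t=1)=1/4$. The model assigns probability $0.501$ to $W_t=1$, so
$x_t=0.002$ and
\[
  3D_t=\frac32\Big(\frac14\log\frac{0.25}{0.501}
        +\frac34\log\frac{0.75}{0.499}\Big)<\frac15.
\]
For $t>n$, let $W_t=0$ and $\Phi(Y_t,a)=a$, and let the model be exact. The
assumptions hold, and $G_T=0$ because action $1$ is always optimal.

By the law of large numbers, $\hat\theta_n\sqrt{\Sigma_n/n}\to-1/2$ in
probability, whereas $\gamma_T/n\le1/5+o(1)$. So with probability tending to one,
\[
  \hat\theta_n+\sqrt{\gamma_T/\Sigma_n}<0.
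\]
On this event action $1$ has negative optimistic value in round $n+1$, and the
algorithm plays action $0$. This leaves $\hat\theta$ and $\Sigma$ unchanged, so it
plays action $0$ in all later rounds, losing $1$ each time. Since $S_{1:T}$ is
deterministic, $\cR_T=\EE\sum_tr_t=(1-o(1))T$. On the other hand,
$\cB_T=O(\sqrt{nT\log T})=o(T)$. \qed

\subsection{Proof of Proposition~\ref{prop:exo}}

Let $\ts=(0.28,0.96)$, $\mathcal A=\{1,2\}$ and $\hat P_t=P_t$. For an integer
$m\to\infty$, set
\[
  K=m^2,\qquad\delta=2^{-K-1},\qquad\lambda=100K,\qquad T=Km+K(m+1).
\]
Uniformly in $1\le t\le T$, we have
$\sqrt{\gamma_t/\lambda}\to g:=\sqrt{3+0.24\log2}\in(1.7,1.8)$. Also
$\cB_T=O(\sqrt{KT\log m})=o(T)$.

\paragraph{The instance.}
In the first $Km$ rounds both actions have feature $e_1$. The remaining rounds
form $K$ blocks. A block starts with a \emph{probe} round, in which both actions
have feature $W_te_1$ for a fresh uniform sign $W_t$. It continues with $m$
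\emph{choice} rounds, in which actions $1$ and $2$ have features $e_1$ and
$q_te_2$. The numbers $q_t$ are deterministic and are defined below. Outside probe
rounds, $W_t=0$. The observation $S_t$ consists of $t$ and the signs of all
completed blocks. Assumption~\ref{as:mean} holds, and $G_T=0$.

A probe round has $x_t=0$, so it leaves the estimator unchanged, but its reward
reveals the sign to the learner. Break ties in favor of action $1$ if the current
sign is $+1$, and in favor of action $2$ otherwise.

Every $x_t$ lies on a coordinate axis, and $R_t=\ip{\ts}{x_t}$ whenever
$x_t\ne0$. If $(\Sigma_{t-1})_{ii}=\lambda+n$, the optimistic value of $e_i$ in
round $t$ is therefore
\[
  h_{i,t}(n)=\frac{\ts_in}{\lambda+n}+\sqrt{\frac{\gamma_{t-1}}{\lambda+n}}.
\]
For a choice round $t$, let $N_t\ge Km$ be the number of earlier rounds that are
not probes, and set $q_t=h_{1,t}(N_t)/h_{2,t}(0)$. Then $q_t\to0.28/g$ uniformly.
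For large $m$, Assumption~\ref{as:bd} holds and action $2$ has regret
$0.28-0.96q_t>0.1$.

\paragraph{Behavior in a block.}
If action $2$ has never been played in a choice round, the two actions are tied,
by the definition of $q_t$. So the algorithm plays action $1$ as long as all signs
are $+1$, and it plays action $2$ in the first choice round after the first sign
$-1$. We claim that it then plays action $2$ for the rest of that block.

With $\rho=\lambda/(\lambda+n)$, we have
\[
  \lambda h_{i,t}'(n)=\ts_i\rho^2-\tfrac12\sqrt{\gamma_{t-1}/\lambda}\;\rho^{3/2}.
\]
This tends uniformly to $0$ for $i=1$ and $n\ge Km$, and to $0.96-g/2>0$ for $i=2$
and $0\le n\le m$. Suppose that action $2$ was played in the first $j\ge1$ choice
rounds of the block, and let $t$ be the next one. The optimistic values of actions
$1$ and $2$ are, respectively,
\[
  h_{1,t}(N_t-j)=h_{1,t}(N_t)+o(j/\lambda),\qquad
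  q_t\,h_{2,t}\Big(\sum_{s=t-j}^{t-1}q_s^2\Big)\ge h_{1,t}(N_t)+c_0j/\lambda,
\]
uniformly in $j$ and $t$, for an absolute constant $c_0>0$. For large $m$ the
second is larger, and the claim follows by induction.

\paragraph{Conclusion.}
With probability $2^{-K}=2\delta$, all signs are $+1$. On this event, in every
choice round, $S_{1:t}$ shows that the earlier signs are $+1$ and leaves the
current sign uniform. By the claim, $\EE[r_t\mid S_{1:t}]\ge0.1/2$. There are $Km$
choice rounds, so $\cR_T\ge Km/20\ge T/60$. \qed

\end{document}
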